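# Overriding Feasible Proposals: Forced Gradient Explosion and Horizon-Free Feasibility Layers for Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a multistage stochastic program can be kept feasible by a layer that corrects its proposed decisions. When earlier decisions move later constraints, the known gradient bound for stagewise projection can grow exponentially with the horizon. We ask whether this growth belongs to the constraints or to the layer. In a one-dimensional hydropower model, every continuous layer that accepts each currently feasible proposal has exponentially large sensitivity. The growth disappears if a feasible proposal may be overridden after an earlier infeasible one. For affine dynamics under extended relatively complete recourse, we construct a deterministic, nonanticipative layer that always returns feasible decisions and leaves every feasible decision sequence unchanged. Its Lipschitz constant over whole trajectories is $O(\sqrt n\,\kappa^2)$ for every horizon, where $n$ is the state dimension and $\kappa$ is the ratio of the diameter to the recourse margin. This order is optimal when $n\le\kappa^2$. A variant with constant $O(n\kappa^3)$ needs one projection and $O(n\kappa\log(2n\kappa))$ feasibility solves per stage. The resulting gradient, approximation, and stationarity bounds contain no exponential factor from the constraints.

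## 1 Introduction

In a multistage stochastic program (MSP), each decision changes the set from which the next one must be chosen. A convenient way to learn a feasible policy is to let a network propose a decision and then project the proposal onto the current feasible set. Fang, Park, and Hanasusanto (2026) train such policies with pathwise gradients. They show that a correct gradient must account for *moving recourse*, the dependence of later constraint bounds on earlier decisions.

This dependence also enters their bound on the size of the gradient. When a certain constant $\rho$ exceeds one, the bound grows like $\rho^T$ over $T$ stages, and $\rho$ includes the sensitivity of the projection to the state. Even a single reservoir whose release is limited by its storage gives $\rho\ge2$. Since this is an upper bound for one particular layer, it leaves a design question open. *Can another way of enforcing the same constraints remove the exponential growth without losing any feasible policy?*

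The natural candidates are weighted projections, radial maps, priority rules, and safety filters. All of them implement a proposal whenever it is feasible in the current state. We show that this shared property alone can force exponential growth.

Policy optimization needs only a weaker property: if the *entire sequence* of proposals is feasible, it should be implemented. Every feasible policy is then still representable. After an infeasible proposal, however, the layer may spread its correction over later stages, including stages whose proposals are feasible. This freedom is enough to remove the horizon from the sensitivity bound.

**Contributions.**

1. We give a scalar model in which every layer that accepts currently feasible proposals, even approximately, has sensitivity at least $\varphi^T/5$, where $\varphi$ is the golden ratio. A layer that stores one past proposal has sensitivity at most 16 in the same model.
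2. For affine dynamics with a recourse margin, we construct a layer that preserves feasible sequences and has sensitivity $O(\sqrt n\,\kappa^2)$. We prove a matching lower bound for $n\le\kappa^2$ and give a variant whose work per stage is independent of $T$.
3. We derive horizon-free training and approximation guarantees. Without a margin, we show that exact preservation can force exponential growth, whereas approximate preservation permits linear growth if some policy keeps the state interior.

## 2 Related Work

**Projected policies and feasibility repair.** Guigues and Henrion (2017) project decision rules onto constraints that depend on earlier projected decisions. Helm et al. (2026) differentiate through projections in inventory networks and show that each projection is nonexpansive in its proposal. The closest work is Fang et al. (2026). Their Theorem 2 bounds the trajectory gradient and their Theorem B.2 bounds the approximation error, both with constants that can be geometric in $T$. Yan and Reiffers-Masson (2023) discuss similar growth for projection heuristics.

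Dentcheva and Ruszczyński (2021, Theorem 4.2) derive an error bound for multistage constraints from a stagewise condition. In continuous time, Bettiol et al. (2006) construct neighboring feasible trajectories nonanticipatively. Those results concern a fixed horizon. We obtain a repair map that is itself Lipschitz, uniformly in the horizon.

**Chaos and safety filters.** Parmas et al. (2018) and Metz et al. (2021) explain how chaotic dynamics damage pathwise gradients. Nishimura and Yano (1996) show that dynamic linear programs can have chaotic optimal solutions. Minimal intervention is the usual design principle for safety filters (Ames et al., 2017), and Kiss et al. (2026) exhibit a chaotic attractor under one such filter. Our lower bound applies to every layer that follows this principle. Its proof uses the interval-covering argument of Li and Yorke (1975).

**Ingredients of the construction.** Averaging feasible controls goes back at least to Gutman and Cwikel (1986). Writing a state as a mixture of a target and a more distant state is related to the tracking construction of Blanchini and Miani (2000). We also use uniform smoothing (Duchi et al., 2012), simplicial interpolation (Lovejoy, 1991), and the standard perturbation argument for uniformly ergodic chains (Mitrophanov, 2005). To our knowledge, the resulting layer and the bounds on its optimal constant are new.

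## 3 Problem Setup and Method Overview

Let $\xi=(\xi_1,\dots,\xi_{T+1})$ be an exogenous sample path, with arbitrary dependence across stages, and let $h_t=(\xi_1,\dots,\xi_t)$. The initial state $s_1$ is a function of $\xi_1$. States have dimension at most $n$, and decisions obey

$$x_t\in\mathcal X_t(s_t)=\{x:A_tx\le b_t(h_t)+B_ts_t\},\qquad s_{t+1}=f_t(x_t,\xi_{t+1}).\tag{1}$$

All maps are measurable, and $f_t$ is affine and 1-Lipschitz in $x_t$. Dynamics that are affine in $(s_t,x_t)$ with bounded coefficients take this form after appending a copy of $s_t$ to the decision and rescaling. Equalities are written as paired inequalities. Vector norms are Euclidean unless indicated, and $\mathbb B$ is the unit ball. We usually fix a path and omit it from the notation.

**Assumption 1 (Recourse margin).** *There are polytopes $S_t$ with $s_1\in S_1$ and constants $0<\gamma\le D$ such that, on every path and at every stage:*

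*(a) For each $s\in S_t+\gamma\mathbb B$, the set $\mathcal X_t(s)$ is nonempty and, if $t<T$, is mapped into $S_{t+1}$ by $f_t$.*

*(b) Both $S_t$ and the union of the sets $\mathcal X_t(s)$ in (a) have diameter at most $D$.*

We write $\kappa=D/\gamma$. The assumption says that a slightly perturbed state still admits a feasible decision. It is a uniform version of the extended relatively complete recourse used to analyze stochastic dual dynamic programming (Girardeau et al., 2015; Lan, 2022). For example, a reservoir with spill has such a margin if its inflow is bounded above and away from zero.

A *layer* is a sequence of measurable maps $x_t=R_t(u_1,\dots,u_t,h_t)$ whose output satisfies (1) for every proposal sequence $u$. We distinguish two ways in which it may respect the proposals.

- The layer is **exact** if $R(u)=u$ whenever the sequence $u$ satisfies (1).
- The layer is **$\epsilon$-permissive** if $\|x_t-u_t\|\le\epsilon$ whenever $u_t\in\mathcal X_t(s_t)$, where $s_t$ is the state actually reached.

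Stagewise projection is both exact and 0-permissive. More generally, an exact layer whose stage-$t$ output depends only on $(u_t,x_1,\dots,x_{t-1},h_t)$ is 0-permissive. Indeed, if $u_t\in\mathcal X_t(s_t)$, then $(x_1,\dots,x_{t-1},u_t)$ begins a feasible sequence, which the layer must reproduce from the same stage-$t$ inputs. An exact layer can therefore avoid permissiveness only by remembering something about its past proposals.

The **gain** of a layer is the smallest $G\in[0,\infty]$ such that, on every path and for all $u,u'$,

$$\sum_{t=1}^T\|R_t(u)-R_t(u')\|\le G\sum_{t=1}^T\|u_t-u_t'\|.\tag{2}$$

This quantity controls backpropagation. If the stage costs are $L_c$-Lipschitz, the derivative of total cost with respect to any one proposal has norm at most $L_cG$.

## 4 Why Feasible Proposals Must Sometimes Be Overridden

### 4.1 A two-plant cascade

An upstream plant releases $x_t$, subject to a capacity and a ramp limit. One stage later, this water passes through a run-of-river plant with three times the head. The plants share a transmission line whose observed limit is $\xi_t\in[48,49]$. With $s_1=11$ and $s_{t+1}=x_t$, the constraints are

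$$0\le x_t\le15,\qquad x_t\le s_t+4,\qquad x_t+3s_t\le\xi_t.\tag{3}$$

Releasing nothing is feasible for every $s_t\in[-1,16]$. Assumption 1 therefore holds with $S_t=[0,15]$, $\gamma=1$, and $D=15$.

**Theorem 1 (Permissive layers have exponential gain).** *Let $\varphi=(1+\sqrt5)/2$, and let $R$ be a 1-permissive layer for (3) that is continuous in the proposals. On every path, the function*

$$v\mapsto R_T(v,15,\dots,15)$$

*has total variation at least $3\varphi^T$ on $[0,15]$. Consequently, every 1-permissive layer has gain at least $\varphi^T/5$.*

The theorem allows any treatment of infeasible proposals and any amount of memory. Its proof, in Appendix A, remains valid for a layer that sees the future.

The growth is not confined to a negligible set of inputs. Let the first proposal be $\theta+\zeta$, where $|\theta|<1$ and $\zeta$ is uniform on $[-1,16]$, independent of the line limits. Let the later proposals equal 15 and the cost be $x_T$. Since $x_T\in[0,15]$, the expected cost is $15/17$-Lipschitz in $\theta$. Yet every Lipschitz 1-permissive layer satisfies

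$$\mathbb E\,|\partial_\theta x_T|\ge\tfrac3{17}\varphi^T,$$

which exceeds $10^9$ at 48 stages. The sampled gradient is then almost entirely noise.

### 4.2 What one stored proposal achieves

Let $\bar u_t$ be $u_t$ clipped to $[0,15]$, set $\bar u_0=x_0=11$, and define

$$x_t=\min\{\bar u_t,\ \xi_t-3\bar u_{t-1},\ x_{t-1}+4\}.\tag{4}$$

This rule reserves line capacity for the previous *proposal*, even if less water was released. Its output is feasible because $0\le x_{t-1}\le\bar u_{t-1}$, and induction shows that it is exact. Appendix A shows that its gain is at most 16 for every $T$.

The rule is not 1-permissive. Given the proposals $(15,15,7)$, it releases at most 4 in the third stage, although 7 is feasible there. The rule also relies on the special form of (3). The next section obtains a horizon-free gain from convexity and the margin alone.

## 5 Horizon-Free Feasibility Layers

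Our layer maintains a probability distribution over fictitious feasible state–decision pairs and implements its mean decision. Changing a proposal mainly changes the probabilities of these pairs. The perturbation then propagates through Markov kernels, which cannot amplify it in total variation.

### 5.1 Splitting a state

We first make each stage feasible in isolation. Define the *planned states* $\hat s_1=s_1$ and $\hat s_t=f_{t-1}(u_{t-1})$. Let

$$(a_t,p_t)=\operatorname{Proj}_{\mathcal C_t}(\hat s_t,u_t),\qquad \mathcal C_t=\{(s,x):s\in S_t,\ x\in\mathcal X_t(s)\}.\tag{5}$$

We call $(a_t,p_t)$ the *anchor*. The set $\mathcal C_t$ does not move with earlier decisions. Consecutive anchors need not satisfy the dynamics, however, and the layer must bridge the differences.

Set $\eta=\gamma/2$. For a state $y$ and a target $a$, define

$$q(y,a)=\frac{\eta}{\eta+\|y-a\|},\qquad w(y,a)=y+\eta\,\frac{y-a}{\|y-a\|},\tag{6}$$

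with $w(a,a)=a$. Then $y=qa+(1-q)w$. Thus a fraction $q$ of the probability at $y$ can be moved onto the target if the rest moves a distance $\eta$ in the opposite direction. For $y,a\in S_t$,

$$q(y,a)\ge\alpha:=\frac1{1+2\kappa}.$$

We use the other half of the margin to spread out the remainder. Let $\nu_w$ be the uniform distribution on $w+\eta\mathbb B$. With the symbol $\star$ representing the anchor, put

$$M(y,a)=q(y,a)\,\delta_\star+\bigl(1-q(y,a)\bigr)\,\nu_{w(y,a)}.\tag{7}$$

Finally, fix a measurable *backup rule* $\psi_t(s)\in\mathcal X_t(s)$ on $S_t+\gamma\mathbb B$. It may depend on $h_t$ but not on the proposals. It need not be continuous, so a deterministic linear-programming solver suffices.

---

**Algorithm 1: The averaging layer.**

**Input.** Proposals $u_t$, observed one stage at a time, and backup rules $\psi_t$.

At stage $t$, the *label* $\star$ has state $a_t$ and decision $p_t$. A label $v\in S_t+\gamma\mathbb B$ has state $v$ and decision $\psi_t(v)$. Write $\chi_t(V)$ for the decision of label $V$, and $y_{t+1}(V)=f_t(\chi_t(V))$ for its successor state. For $t=1,\dots,T$:

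1. **Project.** Compute the anchor (5).
2. **Split.** Set $\lambda_1=M(s_1,a_1)$ or, for $t\ge2$,
$$\lambda_t=\int M\bigl(y_t(V),a_t\bigr)\,\lambda_{t-1}(\mathrm dV).$$
3. **Average.** Implement $x_t=\int\chi_t\,\mathrm d\lambda_t$.

---

**Theorem 2 (Horizon-free gain).** *Under Assumption 1, Algorithm 1 defines an exact layer. On every path and for all $u,u'$,*

$$\|R_t(u)-R_t(u')\|\le27\sqrt n\,\kappa\sum_{r=1}^t(1-\alpha)^{t-r}\|u_r-u_r'\|.\tag{8}$$

*In particular, its gain is at most $81\sqrt n\,\kappa^2$.*

The influence of a proposal fades over about $\kappa$ stages. The bound does not involve the decision dimension, the number of constraints, or the conditioning of the active constraints. The layer is deterministic, since it propagates the distribution of the labels without sampling from it. Appendix B.2 gives the proof.

### 5.2 A layer with finite support

Algorithm 1 integrates over the state space. Replacing $\nu_w$ by a discrete distribution is not enough to make it efficient, because every label would still branch at every stage. We therefore allow only three sources of new labels.

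Let $\ell=\eta/\sqrt n$. In this subsection, $\nu_w$ is the law of $\ell\lfloor w/\ell+U\mathbf 1\rfloor$, where the floor is componentwise and $U$ is a single uniform variable on $[0,1)$. It has at most $n+1$ atoms. Fix any $o_t\in S_t$, and add a *hub* label $\circ$ with state $o_t$ and decision $\psi_t(o_t)$. Each label other than $\star$ and $\circ$ now carries an age between 0 and

$$\tau=\lceil3\kappa\log(216\,n\kappa^3)\rceil.$$

---

**Algorithm 2: The finite averaging layer.**

Follow Algorithm 1, giving age 0 to all labels drawn from $\nu$. For $t\ge2$, replace its second step by the following rules, where $y=y_t(V)$.

1. **Anchor and hub.** Distribute the mass of $V\in\{\star,\circ\}$ according to $M(y,a_t)$.
2. **Young labels.** If $V$ has age $j<\tau$, send the fraction $q(y,o_t)$ of its mass to $\circ$. Send the rest to the label with state $w(y,o_t)$ and age $j+1$.
3. **Old labels.** If the labels of age $\tau$ have total mass $m>0$ and mean successor state $\bar y$, replace them by $m\nu_{\bar y}$.

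---

**Theorem 3 (Horizon-free gain with polynomial work).** *Under Assumption 1, Algorithm 2 defines an exact layer with gain at most $600\,n\kappa^3$. It keeps at most $3(n+1)(\tau+1)+2$ labels. Each stage therefore needs one projection and $O(n\kappa\log(2n\kappa))$ evaluations of the backup rule.*

The backup rule is never differentiated. Once a grid point has been selected, the states and decisions of its descendants under rule 2 do not depend on the proposals. Derivatives pass only through the anchors and the probabilities. Appendix B.3 proves the theorem.

### 5.3 How small can the gain be?

The bound in Theorem 2 is the product of an amplitude $\sqrt n\,\kappa$ and a duration $\kappa$. A single instance can force both.

**Theorem 4 (Lower bound for exact layers).** *There is an absolute constant $c>0$ with the following property. For all $n\ge1$, $\kappa\ge4$, and $T\ge\kappa$, some instance satisfies Assumption 1 with these parameters and forces every exact layer to have gain at least*

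$$c\,\min\{\sqrt n,\kappa\}\,\kappa^2.$$

For these horizons, the best gain that can be guaranteed is therefore $\Theta(\sqrt n\,\kappa^2)$ whenever $n\le\kappa^2$. This dimension condition holds as soon as some $S_t$ contains an $n$-dimensional cube of side $\gamma$. Appendix C constructs the instance.

### 5.4 What if there is no margin?

Ordinary relatively complete recourse does not suffice for Theorem 2. Take $s_1=1/2$, $s_{t+1}=x_t$, and $0\le x_t\le\min\{2s_t,1\}$. The sequence $u_t=2^{t-T}$ is feasible. If only its first entry is changed to zero, an exact layer must choose $x_1=0$, and all later decisions are forced to zero. Every exact layer thus has gain at least $2^T-1$.

A small loss of exactness removes this obstruction.

**Proposition 1 (Linear gain without a margin).** *Suppose Assumption 1 holds with $S_t$ in place of $S_t+\gamma\mathbb B$. Suppose also that some feasible policy has decisions $x_t^0$ and states $s_t^0$ with $s_t^0+\gamma\mathbb B\subseteq S_t$ on every path. For each $\epsilon\in(0,1]$, there is a layer with gain at most $18\sqrt n\,\kappa T/\epsilon$ such that $R(u)=(1-\epsilon)u+\epsilon x^0$ for every feasible $u$.*

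This layer changes a feasible sequence by at most $\epsilon D$ per stage. The preceding example satisfies the hypotheses with $x_t^0=1/2$. Appendix B.4 gives the proof.

## 6 Consequences for Policy Optimization

Let Assumption 1 hold, and let $R$ be an exact layer with finite gain $G$. We generate proposals from the planned state, as $u_t=\mu_{\theta,t}(\hat s_t,h_t)$ with $\theta\in\mathbb R^{d_\theta}$. Assume that the stage costs $c_t(x_t,\xi_{t+1})$ are integrable and $L_c$-Lipschitz in $x_t$. They need not be convex. Write $J$ for expected total cost.

**Corollary 1 (Approximation).** *For every feasible sequence $x^*$ on a path,*

$$\sum_t\|R_t(u)-x_t^*\|\le G\sum_t\|u_t-x_t^*\|.$$

*Hence $|J(\theta)-J(\pi)|\le L_cG\,\mathbb E\sum_t\|u_t-x_t^\pi\|$ for every feasible policy $\pi$.*

This follows from (2) with $u'=x^*$. The comparison policy may be discontinuous. The sequence $x^*$ may even be chosen with perfect information, so the layer's total correction is at most $1+G$ times the smallest correction possible in hindsight.

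Stagewise projection has no such horizon-free guarantee. Consider $x^1+x^2\le4s$, $|x^1|\le1$, and $|x^2|\le8$, with $s_1=0$ and $s_{t+1}=x_t^1$. This model has margin 1. Propose $(-2^{1-T},0)$ first and zero afterward. These proposals are within $2^{1-T}$ of the feasible zero sequence, yet projection returns $(2s_t,2s_t)$ at each later stage and ends at $(-1,-1)$.

For training, suppose $\mu_{\theta,t}$ is $L_\theta$-Lipschitz in $\theta$ and $L_s$-Lipschitz in $\hat s_t$. Let $\bar C(\theta,\xi)$ be the average stage cost. For $\delta>0$ and an independent standard Gaussian vector $Z$, define $\bar J_\delta(\theta)=\mathbb E\,\bar C(\theta+\delta Z,\xi)$.

**Corollary 2 (Gradient and stationarity bounds).** *On every path, $\bar C(\cdot,\xi)$ is Lipschitz with constant*

$$\Gamma=L_cGL_\theta\sum_{j=0}^{T-1}L_s^j.$$

*Run $K$ stochastic-gradient updates using $\nabla\bar C(\theta_k+\delta Z,\xi)$, with fresh $(Z,\xi)$ at each update and stepsize $\sqrt{2L_cD\delta/(\Gamma^3K)}$. For $\hat k$ uniform on $\{0,\dots,K-1\}$,*

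$$\mathbb E\|\nabla\bar J_\delta(\theta_{\hat k})\|^2\le\sqrt{\frac{2L_cD\,\Gamma^3}{\delta K}}.$$

With either of our layers, the constraints affect $\Gamma$ only through a horizon-free factor. When $L_s<1$, both the rate and the smoothing error, which is at most $\Gamma\delta\sqrt{d_\theta}$, are bounded independently of $T$. This includes proposals that depend only on $h_t$, a form in which every nonanticipative policy can be written. Appendix D proves the corollary.

## 7 Conclusion

Accepting every currently feasible proposal can force exponentially large pathwise gradients. Under a recourse margin, preserving only feasible sequences permits a gain independent of the horizon, with optimal order $\sqrt n\,\kappa^2$ when $n\le\kappa^2$. These are worst-case results for affine dynamics. They do not show that projection fails in typical training runs, and we have not tested the new layers numerically. The optimal gain for $n>\kappa^2$ remains open, as does the possibility of attaining the optimal gain with polynomial work.

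## Guide to the appendices

Appendix A analyzes the cascade. Appendix B establishes the stability of a single split and then proves the three upper bounds. Appendix C proves the lower bound for exact layers, and Appendix D proves the training guarantee.

## A The Two-Plant Cascade

### A.1 Proof of Theorem 1

Fix a path, and let $x_t(v)$ be the decisions produced by the proposals $(v,15,\dots,15)$. Since $\mathcal X_1(11)=[0,15]$, permissiveness gives $x_1(0)\le1$ and $x_1(15)\ge14$. For $t<T$,

$$x_t=7\ \Rightarrow\ x_{t+1}\le11,\qquad x_t=11\ \Rightarrow\ x_{t+1}\ge14,\qquad x_t=14\ \Rightarrow\ x_{t+1}\le7.\tag{A.1}$$

The first implication is the ramp limit, and the third is the line limit. The second holds because the proposal 15 is feasible in state 11.

Call a subinterval of $[0,15]$ *low at stage $t$* if $x_t$ takes the values 7 and 11 at its endpoints, in either order. Call it *high* if the endpoint values are 11 and 14. By the intermediate value theorem, stage 1 has one low and one high interval with disjoint interiors.

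On an interval that is low at stage $t$, (A.1) shows that $x_{t+1}$ is at most 11 at one endpoint and at least 14 at the other. The interval therefore contains a high interval for stage $t+1$. On a high interval, $x_{t+1}$ is at least 14 at one endpoint and at most 7 at the other. It therefore contains both a low and a high interval for stage $t+1$, with disjoint interiors.

We obtain $N_t^{\rm lo}$ low and $N_t^{\rm hi}$ high intervals with pairwise disjoint interiors, where

$$N_1^{\rm lo}=N_1^{\rm hi}=1,\qquad N_{t+1}^{\rm lo}=N_t^{\rm hi},\qquad N_{t+1}^{\rm hi}=N_t^{\rm lo}+N_t^{\rm hi}.$$

Their total number satisfies $N_1=2$, $N_2=3$, and $N_{t+1}=N_t+N_{t-1}$. Hence $N_T\ge\varphi^T$. Each interval contributes at least 3 to the variation of $x_T$.

A layer with finite gain $G$ is continuous, and this variation is at most $15G$. Thus $G\ge\varphi^T/5$. □

### A.2 Gain of the rule (4)

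Set $v_0=11$ and $v_t=\min\{\bar u_t,\xi_t-3\bar u_{t-1}\}\in[0,15]$. Unrolling (4) gives $x_t=\min_{0\le j\le t}(v_{t-j}+4j)$. Terms with $j\ge4$ exceed 15 and can be dropped, so each $v_t$ affects at most four decisions. Moreover,

$$|v_t-v_t'|\le|\bar u_t-\bar u_t'|+3|\bar u_{t-1}-\bar u_{t-1}'|.$$

Since clipping is nonexpansive, summing gives $G\le4(1+3)=16$. □

## B Averaging Layers: Proofs

For a finite signed measure $\sigma$, let $\|\sigma\|_{\rm TV}$ be half the total mass of $|\sigma|$. We use three standard facts when $\sigma$ has total mass zero.

- A Markov kernel does not increase $\|\sigma\|_{\rm TV}$.
- If every row of the kernel gives mass at least $\beta$ to a common point, the kernel contracts $\|\sigma\|_{\rm TV}$ by the factor $1-\beta$.
- If $\chi$ takes values in a set of diameter $D$, then $\|\int\chi\,\mathrm d\sigma\|\le D\|\sigma\|_{\rm TV}$.

### B.1 Stability of one split

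**Lemma B.1 (Spreading).** *Both choices of $\nu_w$ have mean $w$ and are supported in $w+\eta\mathbb B$. They satisfy*

$$\|\nu_w-\nu_{w'}\|_{\rm TV}\le\Lambda\|w-w'\|/\eta,$$

*with $\Lambda=\sqrt n$ for the ball and $\Lambda=n$ for the grid. The grid distribution has at most $n+1$ atoms.*

*Proof.* For the ball, the mean and support are clear. Let $k\le n$ be the dimension and $\Omega_k$ the volume of the unit ball in $\mathbb R^k$. Every line parallel to $w-w'$ meets $(w+\eta\mathbb B)\setminus(w'+\eta\mathbb B)$ in length at most $\|w-w'\|$. The total variation distance is therefore at most $(\Omega_{k-1}/\Omega_k)\|w-w'\|/\eta$. Log-convexity of the gamma function gives $\Omega_{k-1}/\Omega_k\le\sqrt{(k+1)/(2\pi)}\le\sqrt n$.

For the grid, $\mathbb E\lfloor z+U\rfloor=z$ for every real $z$, and rounding moves each coordinate by at most $\ell$. This gives the mean and support. Each coordinate changes value at most once as $U$ crosses $[0,1)$, which gives the number of atoms. If we use the same $U$ for $w$ and $w'$, the two outcomes differ with probability at most $\|w-w'\|_1/\ell\le n\|w-w'\|/\eta$. □

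**Lemma B.2 (Splitting).** *For any $\eta>0$ and all $y,a,y',a'$,*

$$\|M(y,a)-M(y',a')\|_{\rm TV}\le\frac{2\Lambda}{\eta}\bigl(\|y-y'\|+\|a-a'\|\bigr).$$

*Proof.* Write $d=\|y-y'\|+\|a-a'\|$, $r=\|y-a\|$, and $r'=\|y'-a'\|$. By symmetry, assume $r\le r'$. With primes marking the second pair,

$$M-M'=(q-q')(\delta_\star-\nu_{w'})+(1-q)(\nu_w-\nu_{w'}).$$

The first term has norm at most $|q-q'|\le|r-r'|/\eta\le d/\eta$. The second vanishes if $r=0$.

If $r>0$, let $e$ and $e'$ be the unit vectors along $y-a$ and $y'-a'$. The projections of these two differences onto $r\mathbb B$ are $re$ and $re'$. Projection is nonexpansive, so $\|e-e'\|\le d/r$. Therefore

$$(1-q)\|w-w'\|\le\frac r{\eta+r}\Bigl(d+\frac{\eta d}r\Bigr)=d.$$

Lemma B.1 bounds the second term by $\Lambda d/\eta$. The result follows from $\Lambda\ge1$. □

### B.2 Proof of Theorem 2

*Feasibility.* By Assumption 1(a), every label has a successor state in the next set $S_t$. The split and the spreading each move this state by at most $\eta$. All new labels thus have states in $S_t+\gamma\mathbb B$, and the algorithm is well defined. Stage $t$ uses only $u_1,\dots,u_t$ and $h_t$.

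The mean state of $M(y,a_t)$ is $y$. Hence the mean state of $\lambda_1$ is $s_1$. For $t\ge2$, the mean state of $\lambda_t$ is

$$\int f_{t-1}(\chi_{t-1})\,\mathrm d\lambda_{t-1}=f_{t-1}(x_{t-1})=s_t,$$

because $f_{t-1}$ is affine. The state and decision of each label satisfy the linear inequalities in (1). Integrating them gives $x_t\in\mathcal X_t(s_t)$.

*Exactness.* If $u$ is feasible, then $(\hat s_t,u_t)\in\mathcal C_t$, so $(a_t,p_t)=(\hat s_t,u_t)$. Thus $a_1=s_1$ and $y_t(\star)=a_t$ for $t\ge2$. Since $M(a,a)=\delta_\star$, induction gives $\lambda_t=\delta_\star$ and $x_t=u_t$.

*Sensitivity.* Use primes for the run with proposals $u'$. Set $d_t=\|u_t-u_t'\|$, with $d_t=0$ for $t\le0$, and $z_t=\|\lambda_t-\lambda_t'\|_{\rm TV}$. Both $f_{t-1}$ and the projection in (5) are nonexpansive, so

$$\|(a_t,p_t)-(a_t',p_t')\|\le d_{t-1}+d_t.$$

The maps $\chi_t$ and $\chi_t'$ differ only at $\star$. It follows that

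$$\|x_t-x_t'\|\le d_{t-1}+d_t+Dz_t,\tag{B.1}$$

and that $\|y_t(V)-y_t'(V)\|\le d_{t-2}+d_{t-1}$ for every label $V$.

Define the kernel $P_t(V,\cdot)=M(y_t(V),a_t)$. By Lemma B.2, corresponding rows of $P_t$ and $P_t'$ differ in total variation by at most

$$\varepsilon_t:=\frac{2\Lambda}\eta(d_{t-2}+2d_{t-1}+d_t)=\frac{4\Lambda\kappa}D(d_{t-2}+2d_{t-1}+d_t).\tag{B.2}$$

The same lemma gives $z_1\le\varepsilon_1$. For $t\ge2$,

$$\lambda_t-\lambda_t'=(\lambda_{t-1}-\lambda_{t-1}')P_t+\lambda_{t-1}'(P_t-P_t').\tag{B.3}$$

Every row of $P_t$ gives mass at least $\alpha$ to $\star$. Hence $z_t\le(1-\alpha)z_{t-1}+\varepsilon_t$, and so $z_t\le\sum_{j\le t}(1-\alpha)^{t-j}\varepsilon_j$.

Substitute this bound into (B.1). Since $(1-\alpha)^{-1}\le3/2$, the coefficient of $d_r$ is at most

$$\Bigl[\tfrac32+4\Lambda\kappa\bigl(1+3+\tfrac94\bigr)\Bigr](1-\alpha)^{t-r}\le27\Lambda\kappa(1-\alpha)^{t-r}.$$

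Taking $\Lambda=\sqrt n$ proves (8). Summing over $t$ and using $1/\alpha\le3\kappa$ proves the gain bound. □

### B.3 Proof of Theorem 3

*Feasibility, exactness, and support.* Each rule preserves mass and produces labels whose mean state is the mean successor state of the labels it replaces. All new states lie in $S_t+\gamma\mathbb B$; for rule 3, this uses $\bar y\in S_t$. Feasibility and exactness therefore follow as in Appendix B.2.

At most $3(n+1)$ labels of age 0 are created per stage. Each label has at most one descendant of the next age. This proves the support bound.

*The linear part of the update.* Keep the notation $d_t,z_t,\varepsilon_t$, now with $\Lambda=n$. Let $P_t$ be the Markov kernel that applies rules 1 and 2 and sends every label of age $\tau$ to $\circ$. Then

$$\lambda_t=\lambda_{t-1}P_t+E_t,\qquad E_t=m(\nu_{\bar y}-\delta_\circ),$$

where $E_t=0$ if $m=0$. Only the rows of $P_t$ at $\star$ and $\circ$ depend on the proposals, and they change by at most $\varepsilon_t$.

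From any label, $P_t$ reaches $\{\star,\circ\}$ with probability at least $\alpha$. From either of these, $P_{t+1}$ reaches $\star$ with probability at least $\alpha$. Two consecutive kernels therefore contract measures of mass zero by $1-\alpha^2$. Moreover,

$$\sum_{j\ge0}(1-\alpha^2)^{\lfloor j/2\rfloor}=2/\alpha^2\le18\kappa^2.$$

Identity (B.3) now has the extra term $E_t-E_t'$, which has mass zero. Unrolling it and summing over $t$ gives

$$\sum_tz_t\le18\kappa^2\sum_t\bigl(\varepsilon_t+\|E_t-E_t'\|_{\rm TV}\bigr).\tag{B.4}$$

*The merged labels.* Let $\omega_t=\sum_V|\lambda_{t-1}(V)-\lambda_{t-1}'(V)|$, where sums over $V$ in this paragraph range over labels of age $\tau$. Then $|m-m'|\le\omega_t$. By symmetry, assume $m\le m'$. The successor states of these labels are the same in both runs. If $m>0$, it follows that

$$m(\bar y-\bar y')=\sum_V\bigl(\lambda_{t-1}(V)-\lambda_{t-1}'(V)\bigr)\bigl(y_t(V)-\bar y'\bigr),$$

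and hence $m\|\bar y-\bar y'\|\le D\omega_t$. Now write

$$E_t-E_t'=m(\nu_{\bar y}-\nu_{\bar y'})-(m'-m)(\nu_{\bar y'}-\delta_\circ),$$

omitting any term whose coefficient is zero. Lemma B.1 gives

$$\|E_t-E_t'\|_{\rm TV}\le(2n\kappa+1)\,\omega_t\le3n\kappa\,\omega_t.$$

The age-$\tau$ part of $\lambda_{t-1}$ arises from the age-0 part of $\lambda_{t-1-\tau}$ by $\tau$ applications of rule 2. This rule is linear, does not depend on the proposals, and passes at most the fraction $1-\alpha$ of each label's mass to the next age. Thus $\omega_t\le2(1-\alpha)^\tau z_{t-1-\tau}$, with $z_j=0$ for $j\le0$.

*Conclusion.* The merged labels contribute at most $108\,n\kappa^3(1-\alpha)^\tau\sum_tz_t$ to the right side of (B.4). Since $(1-\alpha)^\tau\le e^{-\tau/(3\kappa)}$, the choice of $\tau$ makes this at most $\frac12\sum_tz_t$. By (B.2),

$$D\sum_tz_t\le36\kappa^2D\sum_t\varepsilon_t\le576\,n\kappa^3\sum_td_t.$$

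Summing (B.1) shows that the gain is at most $2+576\,n\kappa^3$. □

### B.4 Proof of Proposition 1

Modify Algorithm 1 in three ways. Set $\eta=\epsilon\gamma/2$. Replace the anchor by

$$(a_t,p_t)=(1-\epsilon)\operatorname{Proj}_{\mathcal C_t}(\hat s_t,u_t)+\epsilon(s_t^0,x_t^0)\in\mathcal C_t.$$

Finally, apply the split only at stage 1 and to the label $\star$. Send every other label deterministically to the label given by its successor state.

Let $S_t^\epsilon=(1-\epsilon)S_t+\epsilon s_t^0$. Convexity gives $S_t^\epsilon+\epsilon\gamma\mathbb B\subseteq S_t$. We have $s_1=s_1^0\in S_1^\epsilon$, and $y_t(\star)\in S_t^\epsilon$ because $f_{t-1}$ is affine. All label states therefore remain in $S_t$, where a backup rule exists. Mean states are preserved, so the output is feasible.

If $u$ is feasible, then $a_1=s_1$ and $y_t(\star)=a_t$. All mass stays at $\star$, and the output is $(1-\epsilon)u+\epsilon x^0$.

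Equations (B.1) and (B.3) still hold, and (B.2) holds with $\kappa/\epsilon$ in place of $\kappa$. Markov kernels do not increase total variation, so

$$Dz_t\le D\sum_{j\le t}\varepsilon_j\le16\sqrt n\,(\kappa/\epsilon)\sum_jd_j.$$

Summing (B.1) gives a gain of at most $2+16\sqrt n\,\kappa T/\epsilon$. □

## C Proof of Theorem 4

We use the theorem of Kashin (1977) in its frame form (see Lyubarskii and Vershynin, 2010). There is an absolute constant $C_0$ such that, for every $k$, some $k\times2k$ matrix $Q$ with orthonormal rows has the following property: each $y\in\mathbb R^k$ equals $Qx$ for some $x$ with $\|x\|_\infty\le C_0\|y\|/\sqrt k$.

*The instance.* Set $D=4$, $\gamma=4/\kappa\le1$, and $k=\min\{n,\lfloor\gamma^{-2}\rfloor\}$. Then $\gamma\sqrt k\le1$ and $\sqrt k\ge\min\{\sqrt n,\kappa/(4\sqrt2)\}$. Put $\vartheta=2/(2+\gamma)$. The only uncertainty is an index $j$, uniform on $\{1,\dots,2k\}$ and revealed after the second decision.

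1. Let $S_1=\{0\}$. Regardless of the state, $x_1$ ranges over $S_2=[-\gamma/\sqrt k,\gamma/\sqrt k]^k$. The next state is $s_2=x_1$.
2. The decision $x_2\in\mathbb R^{2k}$ satisfies $\|x_2\|_\infty\le1/\sqrt k$ and $2C_0\gamma\,Qx_2=s_2$. The next state $s_3$ is its $j$th coordinate, and $S_3=[-1/\sqrt k,1/\sqrt k]$.
3. The decision is forced to be $x_3=\sqrt k\,s_3$.
4. For $t\ge4$, the state is $s_t=x_{t-1}\in S_t=[-2,2]$, and the decision is forced to be $x_t=\vartheta s_t$.

Every $s\in S_2+\gamma\mathbb B$ has norm at most $2\gamma$, so Kashin's theorem makes stage 2 feasible. On the enlarged state sets, $|x_3|\le1+\gamma\sqrt k\le2$, and $|x_t|\le\vartheta(2+\gamma)=2$ for $t\ge4$. All relevant diameters are at most 4. Assumption 1 thus holds.

*Amplitude.* Let $R$ be exact with finite gain $G$, and propose $(v,0,\dots,0)$ with $v\in S_2$. Since $v$ begins a feasible sequence, exactness and nonanticipativity give $x_1=v$. The second decision is a Lipschitz function $g(v)$ that does not depend on $j$.

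By Rademacher's theorem, $g$ has a Jacobian $H$ at some interior point of $S_2$. Differentiating the equality constraint gives $2C_0\gamma\,QH=I_k$. Hence

$$\|H\|_F\ge\|QH\|_F=\frac{\sqrt k}{2C_0\gamma}.$$

One of the $2k$ rows of $H$ therefore has norm at least $\kappa/(8\sqrt2\,C_0)$. Fix the path on which $j$ indexes this row.

*Duration.* On this path, $x_{3+i}=\vartheta^i\sqrt k\,g_j(v)$ for $0\le i\le T-3$. Since $\vartheta\ge1-2/\kappa$, Bernoulli's inequality gives $\vartheta^i\ge1/2$ for $i\le\kappa/4$. Also $T-3\ge\kappa/4$, so $\sum_{i=0}^{T-3}\vartheta^i\ge\kappa/8$.

Perturb $v$ along the selected row, apply (2), and let the perturbation tend to zero. This gives

$$G\ge\frac{\kappa}{8\sqrt2\,C_0}\cdot\sqrt k\cdot\frac\kappa8\ge\frac{\min\{\sqrt n,\kappa\}\,\kappa^2}{512\,C_0}.\qquad□$$

## D Proof of Corollary 2

The proposals generated by $\theta$ and $\theta'$ satisfy

$$\|u_t-u_t'\|\le L_\theta\|\theta-\theta'\|+L_s\|u_{t-1}-u_{t-1}'\|,$$

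where the last term is absent at $t=1$. Unrolling this inequality and applying (2) shows that $\bar C(\cdot,\xi)$ is $\Gamma$-Lipschitz.

For every $\theta$, the function $\bar C(\cdot,\xi)$ is thus differentiable at $\theta+\delta Z$ almost surely, with gradient norm at most $\Gamma$. Dominated convergence shows that this gradient has mean $\nabla\bar J_\delta(\theta)$. By Pinsker's inequality, the Gaussian densities centered at $\theta$ and $\theta'$ are within $\|\theta-\theta'\|/\delta$ in $L^1$. Hence $\nabla\bar J_\delta$ is $(\Gamma/\delta)$-Lipschitz.

For stepsize $\beta$, the usual descent calculation (Ghadimi and Lan, 2013) gives

$$\mathbb E\bar J_\delta(\theta_{k+1})\le\mathbb E\bar J_\delta(\theta_k)-\beta\,\mathbb E\|\nabla\bar J_\delta(\theta_k)\|^2+\frac{\beta^2\Gamma^3}{2\delta}.$$

By Assumption 1(b), any two values of $\bar J_\delta$ differ by at most $L_cD$. Summing over $k$ yields

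$$\mathbb E\|\nabla\bar J_\delta(\theta_{\hat k})\|^2\le\frac{L_cD}{\beta K}+\frac{\beta\Gamma^3}{2\delta}.$$

The stated stepsize makes the two terms equal and proves the bound. □
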